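# A short proof that Kruskal's condition is not necessary for uniqueness in Candecomp/Parafac when ranks and k-ranks coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stegeman and Ten Berge showed that a Candecomp/Parafac decomposition may be essentially unique although it violates Kruskal's condition and all its component matrices have k-rank equal to rank. Their counterexamples are a particular $3\times3\times5$ array of rank 5 and almost every $3\times4\times6$ array built from six random components. We derive both from one observation. When two component matrices have maximal k-rank and $r+1$ rows between them, and the third has full column rank $r$, the quadratic equations that govern uniqueness become linear in the reciprocals of the unknowns. The first counterexample then reduces to a combination of three rows of a matrix, and the second to a Vandermonde determinant. The same argument gives the six solutions of a random five-component $3\times3\times5$ array, and counterexamples for every $r\ge5$.

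*Keywords:* Candecomp; Parafac; Three-way arrays; Uniqueness; k-rank; Sylvester's inequality

## 1. Introduction

Candecomp/Parafac (CP), due to Carroll and Chang (1970) and Harshman (1970), describes a three-way array by real component matrices $\mathbf A$ $(I\times r)$, $\mathbf B$ $(J\times r)$ and $\mathbf C$ $(K\times r)$. The fitted part of the array has slices

$$\mathbf Y_k=\sum_{l=1}^r c_{kl}\,\mathbf a_l\mathbf b_l',\qquad k=1,\dots,K, \tag{1}$$

where $\mathbf a_l$ and $\mathbf b_l$ are the columns of $\mathbf A$ and $\mathbf B$. Its rank is the least number of components with which it can be written in this way. We regard two solutions of (1) as the same if they differ only in the order of the components and the scaling of the columns. A solution is *essentially unique* if there is no other with $r$ components.

Kruskal (1977) gave a sufficient condition for essential uniqueness. Ten Berge and Sidiropoulos (2002) conjectured that it is also necessary when the component matrices have k-ranks equal to their ranks. Stegeman and Ten Berge (2006) refuted this for $r=5$ and $r=6$. For each size they wrote out a matrix of unknowns and solved, case by case, the polynomial equations which say that it has rank 1.

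Below we replace these computations by a single linear system. The proof uses only elementary linear algebra and the fact that a nonzero polynomial vanishes on a set of measure zero. Section 2 states the results and reviews other approaches, and Section 3 contains the proof.

## 2. Kruskal's condition and the counterexamples

The k-rank $k_A$ of $\mathbf A$ is the largest $m$ for which any $m$ columns of $\mathbf A$ are linearly independent. Kruskal's condition is

$$k_A+k_B+k_C\ge 2r+2. \tag{2}$$

Throughout, we consider component matrices with

$$k_A=I\ge2,\qquad k_B=J\ge2,\qquad k_C=r,\qquad I+J=r+1. \tag{3}$$

Their ranks equal their k-ranks, and these sum to $2r+1$. Hence every essentially unique solution satisfying (3) is a counterexample to the conjecture.

We call $(\mathbf A,\mathbf B,\mathbf C)$ *random* if its elements have a joint density. A rational function of these elements that is defined and nonzero at one point is then defined and nonzero with probability 1. In particular, (3) holds with probability 1 when $I,J\ge2$, $I+J=r+1$ and $K\ge r$.

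We prove that the array (1) has rank $r$ whenever (3) holds, and establish the following results.

**(a)** For $I=J=3$ and $K=r=5$, a random triple yields an array with exactly six solutions, with probability 1. Any two of them share four of the five matrices $\mathbf a_l\mathbf b_l'$, up to scale.

**(b)** For the same sizes, the following triple satisfies (3) and is essentially unique:

$$\mathbf A=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&2\\0&0&1&1&3\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}1&0&0&1&1\\0&1&0&1&3\\0&0&1&1&5\end{bmatrix},\qquad \mathbf C=\mathbf I_5. \tag{4}$$

**(c)** For $I,J\ge3$ and $K\ge r=I+J-1\ge6$, a random triple satisfies (3) and is essentially unique, with probability 1.

Results (a), (b) and the $3\times4\times6$ case of (c) are those of Stegeman and Ten Berge (2006). The six solutions in (a) were first found by Ten Berge (2004).

Parts of these results can be obtained in other ways. Jiang and Sidiropoulos (2004) and De Lathauwer (2006) treat the products of pairs of unknowns as new variables. This settles the $3\times4\times6$ case once an $18\times15$ matrix of products of minors is shown to have full column rank. For (b), the corresponding matrix is $9\times10$, so that test fails. Algebraic geometry gives generic uniqueness for $r\le(I-1)(J-1)$ when $\mathbf C$ has full column rank (Strassen, 1983; Chiantini and Ottaviani, 2012). This range includes (c), but not (a) or (b). Chen and Đoković (2011, Proposition 7) determine the rank-1 matrices in the span of five complex $3\times3$ rank-1 matrices in general position, by elimination and case analysis. Finally, the extension of Kruskal's theorem by Lovitz and Petrov (2023) requires the ranks to sum to at least $2r+2$, which (3) excludes. None of these results is used below.

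## 3. A linear criterion for uniqueness

Assume (3). Let the columns of $\mathbf U$ $(r\times(J-1))$ and $\mathbf V$ $(r\times(I-1))$ be bases of the null spaces of $\mathbf A$ and $\mathbf B$. Let $\mathbf M$ be the $(I-1)(J-1)\times r$ matrix whose rows are the elementwise products of a column of $\mathbf U$ and a column of $\mathbf V$. In other words, $\mathbf M$ is the Khatri–Rao product of $\mathbf U'$ and $\mathbf V'$. Its row space, and hence its null space and k-rank, do not depend on the choice of bases.

**Criterion.** *Under (3), the array (1) has rank $r$. The solution is essentially unique if and only if every $\mathbf z$ with $\mathbf{Mz}=\mathbf 0$ has a zero element. If the null space of $\mathbf M$ is spanned by a single vector without zero elements, there are exactly $r+1$ solutions, any two of which share $r-1$ of the matrices $\mathbf a_l\mathbf b_l'$, up to scale.*

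The proof rests on the exact form of Sylvester's rank inequality (cf. Marsaglia and Styan, 1974). Let $\mathbf P$ and $\mathbf Q$ have $s$ columns, let the columns of $\mathbf N_P$ and $\mathbf N_Q$ be bases of their null spaces, and let $\mathbf D$ be nonsingular of order $s$. Then

$$\operatorname{rank}(\mathbf{PDQ}')=\operatorname{rank}\mathbf P+\operatorname{rank}\mathbf Q-s+\operatorname{rank}(\mathbf N_Q'\mathbf D^{-1}\mathbf N_P), \tag{5}$$

where the last term is zero if either null space is trivial. Indeed, the column space $S$ of $\mathbf{DQ}'$ has dimension $\operatorname{rank}\mathbf Q$, and it contains $\mathbf N_P\mathbf x$ exactly when $\mathbf N_Q'\mathbf D^{-1}\mathbf N_P\mathbf x=\mathbf 0$. So $S$ meets the null space of $\mathbf P$ in dimension $s-\operatorname{rank}\mathbf P-\operatorname{rank}(\mathbf N_Q'\mathbf D^{-1}\mathbf N_P)$. Subtracting this from $\dim S$ gives (5).

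We use (5) to find all rank-1 matrices in the space $L$ of matrices

$$\mathbf W=\sum_{l=1}^r w_l\,\mathbf a_l\mathbf b_l'=\mathbf A\operatorname{diag}(\mathbf w)\mathbf B'.$$

Let $\mathbf w$ have $s\ge1$ nonzero elements, and apply (5) to the corresponding columns of $\mathbf A$ and $\mathbf B$. By (3),

$$\operatorname{rank}\mathbf W\ \ge\ \min(I,s)+\min(J,s)-s\ =\ \min(s,\,I,\,J,\,r+1-s). \tag{6}$$

Thus $\mathbf W\ne\mathbf 0$, so $\dim L=r$. Moreover, rank 1 is possible only for $s=1$ or $s=r$. For $s=r$, put $z_l=1/w_l$. Then (5) reads

$$\operatorname{rank}\mathbf W=1+\operatorname{rank}(\mathbf V'\operatorname{diag}(\mathbf z)\mathbf U), \tag{7}$$

and the elements of $\mathbf V'\operatorname{diag}(\mathbf z)\mathbf U$ are those of $\mathbf{Mz}$. Hence the rank-1 matrices in $L$ are the nonzero multiples of the $\mathbf a_l\mathbf b_l'$, together with the matrices

$$\sum_{l=1}^r z_l^{-1}\,\mathbf a_l\mathbf b_l',\qquad\text{where }\mathbf{Mz}=\mathbf 0\text{ and all }z_l\ne0. \tag{8}$$

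The passage from $L$ to the solutions of (1) is standard (cf. Jiang and Sidiropoulos, 2004). Since $\mathbf C$ has rank $r$, the slices $\mathbf Y_k$ span $L$. A decomposition with $q\le r$ components provides $q$ matrices of rank at most 1 whose span contains $L$. Therefore $q=r$, and these matrices form a basis of $L$. Conversely, a basis of $L$ consisting of rank-1 matrices determines the first two component matrices up to scale, and the coordinates of the slices determine the third. So the array has rank $r$, and its solutions correspond one-to-one to the rank-1 bases of $L$, up to order and scale.

If there is no matrix (8), the $\mathbf a_l\mathbf b_l'$ form the only such basis. If there is one, it can replace any one of the $\mathbf a_l\mathbf b_l'$, because all its coefficients are nonzero. If it is the only one up to scale, these $r$ replacements give all the other solutions. This proves the criterion.

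Next we determine the k-rank of $\mathbf M$ for random component matrices. With $p=(I-1)(J-1)$, we show that

$$k_M=\min(p,r)\quad\text{with probability 1}. \tag{9}$$

Write $\mathbf A=[\mathbf A_1|\mathbf A_2]$ with $\mathbf A_1$ square, take $\mathbf U'=[-(\mathbf A_1^{-1}\mathbf A_2)'\,|\,\mathbf I_{J-1}]$, and choose $\mathbf V$ likewise. The Gram determinant of any $\min(p,r)$ columns of $\mathbf M$ is then a rational function of $\mathbf A$ and $\mathbf B$, defined whenever (3) holds. It therefore suffices to find one pair $\mathbf A,\mathbf B$ satisfying (3) for which $k_M=\min(p,r)$, and for this we may use any bases.

We use the Vandermonde device of Jiang et al. (2001). For $t=1,\dots,r$, let row $t$ of $\mathbf U$ and of $\mathbf V$ be

$$(1,\,t,\,\dots,\,t^{J-2})\qquad\text{and}\qquad(1,\,\tau,\,\dots,\,\tau^{I-2}),\quad\text{with }\tau=t^{J-1}.$$

Let $\mathbf A$ $(I\times r)$ and $\mathbf B$ $(J\times r)$ have the column spaces of $\mathbf U$ and $\mathbf V$ as their null spaces. Any $J-1$ rows of $\mathbf U$ are independent, so a nonzero null vector of $\mathbf A$ has at least $r-(J-2)=I+1$ nonzero elements. Thus $k_A=I$, and in the same way $k_B=J$. Up to the order of the rows, column $t$ of $\mathbf M$ is $(1,t,\dots,t^{p-1})'$. So $\mathbf M$ is a Vandermonde matrix with distinct nodes, and (9) follows.

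### Example 1. $3\times3\times5$ arrays with $r=5$

Here $\mathbf M$ is $4\times5$. By (9), any four of its columns are independent with probability 1. Its null space is then spanned by one vector without zero elements, and the criterion gives (a).

To prove (b), let $\mathbf A=[\mathbf I_3|\mathbf 1|\mathbf x]$, $\mathbf B=[\mathbf I_3|\mathbf 1|\mathbf y]$ and $\mathbf C=\mathbf I_5$, where $\mathbf 1=(1,1,1)'$ and each of $\mathbf x$, $\mathbf y$ has distinct nonzero elements. The $3\times3$ minors of $\mathbf A$ are $\pm1$, $\pm x_i$ and $\pm(x_i-x_j)$ with $i\neq j$, and similarly for $\mathbf B$. So (3) holds. The null space of $\mathbf A$ is spanned by $(1,1,1,-1,0)'$ and $(x_1,x_2,x_3,0,-1)'$, and that of $\mathbf B$ by the same vectors with $\mathbf y$ for $\mathbf x$. Hence

$$\mathbf M=\begin{bmatrix}1&1&1&1&0\\x_1&x_2&x_3&0&0\\y_1&y_2&y_3&0&0\\x_1y_1&x_2y_2&x_3y_3&0&1\end{bmatrix}. \tag{10}$$

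In (4) we have $\mathbf x=(1,2,3)'$ and $\mathbf y=(1,3,5)'$. The first row of $\mathbf M$, minus twice the second, plus the third, equals $(0,0,0,1,0)$. So $\mathbf{Mz}=\mathbf 0$ forces $z_4=0$, which proves (b).

Stegeman and Ten Berge (2006) picked (4) from a family of examples, and (10) decides every choice of $\mathbf x$ and $\mathbf y$ as above. If the cross product $\mathbf n=\mathbf x\times\mathbf y$ is nonzero, the null space of $\mathbf M$ is spanned by

$$\mathbf z=\Big(n_1,\ n_2,\ n_3,\ -\sum_i n_i,\ -\sum_i x_iy_in_i\Big)'. \tag{11}$$

The solution is essentially unique if one of these five numbers is zero. Otherwise there are six solutions, given explicitly by (8). Up to sign, the last two numbers are the denominator and the numerator in their Eq. (18).

If $\mathbf n=\mathbf 0$, as for symmetric slices, the null space is a plane, parametrized by the vectors $(z_1,z_2,z_3)'$ orthogonal to $\mathbf x$. No $z_l$ vanishes on the whole plane, because the unit vectors, $\mathbf 1$ and $(x_1y_1,x_2y_2,x_3y_3)'$ are not multiples of $\mathbf x$. All but finitely many directions in the plane therefore give a matrix (8), and there are infinitely many solutions.

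### Example 2. $3\times4\times6$ arrays with $r=6$, and larger arrays

Here $\mathbf M$ is $6\times6$, and by (9) it is nonsingular with probability 1. The criterion gives essential uniqueness.

For all sizes in (c) we have $p-r=(I-2)(J-2)-2\ge0$. So $\mathbf M$ has full column rank with probability 1, and the same conclusion holds. This proves (c). Taking $I=3$ and $J=r-2$ gives counterexamples for every $r\ge6$.

## 4. Discussion

The rank bound (6) is a familiar tool in proofs of Kruskal-type results (Kruskal, 1977; see also Domanov and De Lathauwer, 2013). Under (3) it fails to exclude rank 1 only when all $r$ coefficients are nonzero, and that is exactly when they can be inverted. What we have added is to keep the last term of (5) in this case. The remaining question then becomes a linear one about the null spaces of $\mathbf A$ and $\mathbf B$, which are known in geometry as their Gale transforms.

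This also explains why the two examples behave differently. For $3\times3\times5$ arrays there are four equations in five unknowns, so a nonzero $\mathbf z$ always exists and uniqueness requires a zero element in it. For $3\times4\times6$ arrays there are six equations in six unknowns, and almost surely only $\mathbf z=\mathbf 0$ remains.

The criterion is confined to (3). In particular, it does not apply to the $4\times4\times3$ arrays of rank 5 for which Stegeman and Ten Berge (2006) reported numerical evidence of uniqueness, since there no component matrix has full column rank.
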